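# The Cost of Unknown Marginals in High Dimensional Copula Estimation: Minimax $L_2$ Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$ dimensional copula $C$ is to be estimated from $n$ independent observations with continuous marginals. We study the minimax root mean square error over all copulas, with constants free of $k$ and $n$. In the uniform norm its order is $\min(1,\sqrt{k/n})$ when the marginals are given and $\min(1,k/\sqrt n)$ when they are unknown. In the $L_2$ norm under $C$ its order is $n^{-1/2}$, in every dimension, when the marginals are given. When they are unknown, we show that it is equivalent to an extremal function of Ruzsa-Szemerédi type for bipartite graphs, and that the rank based empirical copula attains it. This function has order $\min(1,k/\sqrt n)$ outside a window $n=k^{2+o(1)}$. Inside the window that formula fails: the risk tends to zero when $n$ is proportional to $k^2$. The sample size needed for a fixed small accuracy is therefore $k^{2-o(1)}$ and yet $o(k^2)$. We do not obtain a closed form inside the window. The same extremal function, with $m$ in place of $n$, gives the worst $L_2$ bias of the Bernstein copula of order $m$.

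**Keywords:** Bernstein Polynomial, Curse of Dimensionality, Empirical Copula, Minimax Risk, Ruzsa-Szemerédi Graph.

**JEL Classification:** C13, C14.

## 1 Introduction

Copulas are used because they separate dependence from marginal behaviour. Sancetta (2003) builds a nonparametric estimator on this separation. He takes the marginals as given, notes that empirical marginals may replace them, and smooths the empirical copula with the Bernstein operator. He studies the copula in the uniform norm and its density in the $L_2$ norm under the true distribution, with the curse of dimensionality in view.

In fixed dimension there are good reasons to treat the marginals lightly. The rank based empirical copula converges at the root-$n$ rate, and it has a Gaussian limit under mild smoothness (Segers, 2012). Its Bernstein versions of suitable order behave likewise (Janssen et al., 2012; Segers et al., 2017). Ranks can even give a smaller asymptotic variance than the true marginals (Genest and Segers, 2010). In growing dimension, the closest work we know is Bücher and Pakzad (2024). Under smoothness conditions, they linearize the empirical copula process simultaneously over all margins of a fixed size. We are not aware of a minimax theory for the whole $k$ dimensional copula.

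The aim of this paper is to find how the required sample size grows with $k$, and how much of that growth is due to the marginals. We estimate the copula function, not its density, and we impose no smoothness. Table I summarizes the answer.

**TABLE I. Worst case sample size for a fixed small error, as $k\to\infty$.**

| | Given marginals | Unknown marginals |
|---|---|---|
| Uniform norm | order $k$ | order $k^2$ |
| $L_2$ norm under $C$ | order $1$ | $k^{2-o(1)}$, and $o(k^2)$ |

The first row has short proofs. The main contribution is the second row, where the whole dependence on dimension comes from not knowing the marginals. We identify the minimax risk, up to absolute constants and for all $k$ and $n$, with the solution of an extremal problem about graphs that have about $\sqrt n$ vertices and are unions of $k$ matchings of a special kind. Every such graph yields a hard estimation problem. Conversely, every copula on which ranks do badly yields such a graph. The empirical copula is thus minimax in order even in the range where we cannot evaluate that order.

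To estimate the extremal function we adapt known combinatorial ideas: the regularity argument of Ruzsa and Szemerédi (1978), the spheres of Behrend (1946), and the dense graphs of Alon et al. (2013). The relation between these matchings and linear orders goes back to Chaty and Chein (1979). Fischer et al. (2002) used Ruzsa-Szemerédi graphs for lower bounds in testing monotonicity. What is new here is the two sided equivalence with copula estimation and Bernstein approximation, and its consequences.

Section 2 defines the estimators and risks. Section 3 deals with the uniform norm. Section 4 states the $L_2$ results. Section 5 shows how a graph is turned into a copula. Proofs are collected in Section 6, and Section 7 concludes.

## 2 The Empirical Copulas and the Bernstein Operator

We use the same letter for a copula and its probability measure. Inequalities between vectors hold coordinatewise, and a scalar added to a vector is added to each coordinate. Every copula satisfies
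$$|C(u)-C(v)|\le\sum_j|u_j-v_j|. \tag{1}$$

**Condition 1.** *$X_1,\dots,X_n$ are independent and identically distributed in $\mathbb R^k$, $k\ge2$, with continuous marginals $F_1,\dots,F_k$ and copula $C$.*

Put $U_{sj}=F_j(X_{sj})$, and let $R_{sj}$ be the rank of $X_{sj}$ among $X_{1j},\dots,X_{nj}$.

**Definition 1.** *The empirical copulas with given and with unknown marginals are*
$$C_n(u)=\frac1n\sum_{s=1}^n I\{U_s\le u\},\qquad \hat C_n(u)=\frac1n\sum_{s=1}^n I\{R_s/n\le u\}.$$

Let $T_j(t)$ be the order statistic of $U_{1j},\dots,U_{nj}$ with index $\lfloor nt\rfloor$, taken to be zero at index zero. With $T(u)=(T_1(u_1),\dots,T_k(u_k))$, almost surely
$$\hat C_n(u)=C_n(T(u))\quad\text{for all }u. \tag{2}$$

The Bernstein operator of order $m$ is $B_mf(u)=Ef(Z)$, where the $mZ_j$ are independent binomial variables with parameters $m$ and $u_j$. The estimator of Sancetta (2003) is $B_mC_n$. The estimator $B_n\hat C_n$ is the empirical beta copula, which is itself a copula (Segers et al., 2017).

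We use the uniform norm and the norm
$$\|f\|_C=\left(\int f^2\,dC\right)^{1/2}.$$
Lebesgue measure would be uninformative for large $k$. Since $C(u)\le\min_ju_j$, the zero function is already within $O(1/k)$ of every copula in that $L_2$ norm.

**Definition 2.** *The minimax $L_2$ risk with unknown marginals is*
$$\mathcal R_2^{u}(n,k)=\inf_{\tilde C}\ \sup\ \left(E\|\tilde C-C\|_C^2\right)^{1/2}.$$
*The supremum is over all distributions in Condition 1, and the infimum is over all measurable estimators based on $X_1,\dots,X_n$. The risk $\mathcal R_2^{g}$ with given marginals is defined in the same way, with $U_1,\dots,U_n$ observed. The risks $\mathcal R_\infty^{u}$ and $\mathcal R_\infty^{g}$ use the uniform norm.*

The estimators in this definition need not be copulas or functions of the ranks.

**Notation.** *We write $a\preceq b$ if $a\le Kb$ for an absolute constant $K$, and $a\asymp b$ if also $b\preceq a$. These constants never depend on $k$, $m$, $n$ or $C$.*

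## 3 Estimation in the Uniform Norm

**Theorem 1.** *Under Condition 1, for all $k\ge2$ and $m,n\ge1$:*

*i. $\mathcal R_\infty^{g}(n,k)\asymp\min(1,\sqrt{k/n})$, and $C_n$ attains this order;*

*ii. $\mathcal R_\infty^{u}(n,k)\asymp\min(1,k/\sqrt n)$, and $\hat C_n$ attains this order;*

*iii. $\sup_C\|B_mC-C\|_\infty\asymp\min(1,k/\sqrt m)$, where $C$ ranges over all $k$ dimensional copulas.*

Part iii shows that the approximation order $k/m$ in Theorem 1 of Sancetta (2003) requires a smoothness assumption.

Part ii reflects a familiar fact: the diagonal of a copula can have slope of order $k$ (see Cattaneo et al., 2025, for sharp statements). A marginal error of size $n^{-1/2}$ is then magnified $k$ times. Such a slope can only persist over a length of order $1/k$, and the marginals are uniform. One might therefore expect the sensitive points to have little mass under $C$, and the $L_2$ risk to be far smaller. The next section shows that, in the worst case, this expectation is mostly wrong.

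## 4 Estimation in the $L_2$ Norm

### 4.1 Triangular Matchings

Let $G$ be a bipartite graph with sides $A$ and $B$. A matching is a set of edges with no common vertices.

**Definition 3.** *A matching in $G$ is triangular if its edges can be listed as $a_1b_1,\dots,a_rb_r$ so that $a_tb_s$ is not an edge of $G$ whenever $t>s$. Set*
$$\Phi(N,k)=\max_G\left[\frac1N\sum_{b\in B}\left(\frac{\deg b}{N}\right)^2\right]^{1/2},\qquad \Psi(n,k)=\Phi(\lceil\sqrt n\,\rceil,k).$$
*The maximum is over graphs with $|A|=|B|=N$ whose edge set is a union of at most $k$ triangular matchings.*

Such matchings are also called uniquely restricted (Golumbic et al., 2001). If $a_tb_s$ is absent for all $t\ne s$, the matching is induced. The Ruzsa-Szemerédi problem asks how dense a union of induced matchings can be.

### 4.2 The Minimax Risk

The main result is the following.

**Theorem 2.** *Under Condition 1, for all $k\ge2$ and $m,n\ge1$:*

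*i. $\mathcal R_2^{g}(n,k)\asymp n^{-1/2}$, and $C_n$ attains this order;*

*ii. $\mathcal R_2^{u}(n,k)\asymp\Psi(n,k)$, and this order is attained by $\hat C_n$ and by $B_m\hat C_n$ for every $m\ge n$;*

*iii. $\sup_C\|B_mC-C\|_C\asymp\Psi(m,k)$, where $C$ ranges over all $k$ dimensional copulas.*

The estimator $B_mC_n$ has mean $B_mC$. Hence, in the worst case, smoothing at order $m$ costs as much as not knowing the marginals at sample size $m$.

It remains to describe $\Psi$.

**Theorem 3.**

*i. $\Psi(n,k)$ is nonincreasing in $n$, and*
$$\min(1,\sqrt{k/n})\preceq\Psi(n,k)\le\min(1,k/\sqrt n).$$

*ii. Let $\varepsilon_k=25/\log\log k$. For all sufficiently large $k$,*

*(a.) $\Psi(n,k)\ge1/2$ if $n\le k^{2-\varepsilon_k}$;*

*(b.) $\Psi(n,k)\ge k/(6\sqrt n)$ if $n\ge k^{2+\varepsilon_k}$.*

*iii. For every fixed $L<\infty$,*
$$\sup_{k\le L\sqrt n}\Psi(n,k)\to0\quad\text{as }n\to\infty.$$

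Outside the window $k^{2-\varepsilon_k}<n<k^{2+\varepsilon_k}$, the $L_2$ and uniform risks with unknown marginals thus have the same order. When $n$ is any fixed positive multiple of $k^2$, the $L_2$ risk tends to zero, while the uniform risk stays bounded away from zero. Parts ii(a) and iii give the last entry of Table I.

## 5 Illustrative Example

We construct the copulas used in the $L_2$ lower bounds. Let $G$ have $N$ vertices on each side, and let its edges be the union of triangular matchings $M_1,\dots,M_k$, some possibly empty.

For each $j$, place the vertices in consecutive slots. First come the vertices of $A$ that $M_j$ does not cover, one per slot. Next come the edges of $M_j$ in triangular order, with the two ends of an edge sharing a slot. Last come the remaining vertices of $B$, one per slot. Let $z_j(v)\in\{1,\dots,2N\}$ be the slot of $v$. By triangularity, each edge $ab$ of $G$ has $z_j(a)\le z_j(b)$ for all $j$. Equality holds for at least one $j$.

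Table II shows the slots when $N=k=3$ and the edges are the $a_sb_t$ with $s\neq t$.

**TABLE II. Slots for the cycle of length six.**

| Coordinate | Slot 1 | Slot 2 | Slot 3 | Slot 4 |
|---|---|---|---|---|
| 1 | $a_1$ | $a_2,b_3$ | $a_3,b_2$ | $b_1$ |
| 2 | $a_2$ | $a_1,b_3$ | $a_3,b_1$ | $b_2$ |
| 3 | $a_3$ | $a_1,b_2$ | $a_2,b_1$ | $b_3$ |

Put $\lambda=1/(4N)$. To each vertex $v$ attach the segment in $[1/4,3/4]^k$ with coordinates
$$x_j(v,\xi)=\tfrac14+\lambda\,(z_j(v)-1+\xi),\qquad 0\le\xi\le1.$$
Let $\mu$ spread mass $\lambda/2$ uniformly on each segment. Its total mass is $1/4$. A slot holds at most two vertices, so each marginal $\mu_j$ has density at most one. Therefore
$$\Gamma=\mu+(4/3)^{k-1}\bigotimes_{j=1}^k(\mathrm{Leb}-\mu_j)$$
is a copula, where $\mathrm{Leb}$ is Lebesgue measure on $[0,1]$.

For every edge $ab$,
$$x(a,\xi')\le x(b,\xi)\quad\text{if and only if}\quad\xi'\le\xi. \tag{3}$$
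Consequently, for $0\le\xi\le1/2$,
$$\Gamma\big(x(b,\xi+\tfrac12)\big)-\Gamma\big(x(b,\xi)\big)\ge\frac\lambda4\deg b. \tag{4}$$
Along the segment of $b$, the copula has slope at least $\frac12\deg b$. Each segment is short, but together the segments of $B$ carry mass $1/8$. This is how sensitive points can be typical points.

## 6 Proofs

We use three standard facts.

First, lower orthants in $\mathbb R^k$ have Vapnik-Chervonenkis dimension $k$, so
$$\left(E\|C_n-C\|_\infty^2\right)^{1/2}\preceq\min(1,\sqrt{k/n}) \tag{5}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

Second, call two distributions *close* if their chi-square divergence is at most $1/(4n)$. Their $n$-fold products are then within $1/2$ in total variation. By Le Cam's lemma, in any seminorm, every estimator has root mean square error $\succeq\|C-C'\|$ under one of two close distributions with copulas $C$ and $C'$. Assouad's lemma concerns distributions indexed by $\{-1,1\}^r$ whose neighbours are close. If their copulas are separated by $\Delta$ times the Hamming distance, the minimax risk is $\succeq r\Delta$. See Tsybakov (2009, ch. 2) for both lemmas.

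Third, let $mZ$ be binomial with parameters $m\ge1$ and $t\in[1/4,3/4]$. For an absolute $c_0\in(0,1)$,
$$E|Z-t|\asymp m^{-1/2},\qquad P(Z\le t-c_0m^{-1/2})\ge c_0. \tag{6}$$
Indeed, $E(Z-t)^2\asymp m^{-1}$ and $E(Z-t)^4\preceq m^{-2}$. Hölder's inequality gives the first claim. The Paley-Zygmund inequality applied to $(t-Z)_+$ gives the second.

**Proof of Theorem 1.** *Part i.* The upper bound is (5). For the lower bound put $r=k-1$. Let $\psi_j$ equal $-1$ on the left half of $((j-1)/r,j/r)$, $1$ on its right half, and zero elsewhere. For $\sigma\in\{-1,1\}^r$, give $(V,U_k)$ the density
$$1+\theta\sum_{j=1}^r\sigma_j\psi_j(v)\,\mathrm{sgn}(\tfrac12-u_k),\qquad\theta=\tfrac18\min(1,\sqrt{r/n}),$$
on the unit square. Set $U_j=(V-j/r)\bmod1$ for $j\le r$. The law of $(U_1,\dots,U_k)$ is a copula $C_\sigma$. Changing one sign gives chi-square divergence at most $8\theta^2/r$, so neighbours are close.

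For $S\subset\{1,\dots,r\}$, take $u_j=1-1/(2r)$ for $j\in S$, $u_k=1/2$, and all other coordinates equal to one. Then
$$C_\sigma(u)=\frac12-\frac1{4r}\sum_{j\in S}(1+\theta\sigma_j).$$
Choosing $S$ as the larger of $\{j:\sigma_j>\sigma'_j\}$ and $\{j:\sigma_j<\sigma'_j\}$ shows that $\|C_\sigma-C_{\sigma'}\|_\infty$ is at least $\theta/(4r)$ times the Hamming distance. Assouad's lemma gives $\mathcal R^g_\infty\succeq\theta$.

*Part ii.* By (1) and (2),
$$\|\hat C_n-C\|_\infty\le\|C_n-C\|_\infty+\sum_j\sup_t|T_j(t)-t|.$$
Each term in the sum is at most $1/n$ plus a one dimensional Kolmogorov-Smirnov statistic. The upper bound follows from (5), used in dimensions $k$ and one.

For the lower bound, mix the uniform laws on $[0,1]^k$ and $[1,2]^k$ with weights $(1+\theta)/2$ and $(1-\theta)/2$, where $\theta\ge0$. The copula equals $\frac12(1+\theta)^{1-k}$ at $(\frac12,\dots,\frac12)$. The choices $\theta=0$ and $\theta=1/(2\sqrt n)$ are close, and the two values differ by an amount $\succeq\min(1,k/\sqrt n)$.

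*Part iii.* By (1), the bias is at most $k/(2\sqrt m)$. For the lower bound, take the last copula with $\theta=0$, at the point $(\frac12,\dots,\frac12)$. Put $p=E(2Z_1-1)_+=E(1-2Z_1)_+$, so that $p\le1/2$ and $p\asymp m^{-1/2}$. At this point,
$$C-B_mC=\tfrac12\left[1-(1-p)^k-p^k\right]\ge\tfrac12(1-p)\left[1-(1-p)^{k-1}\right]\succeq\min(1,kp).\qquad\blacksquare$$

Three lemmas prepare the proof of Theorem 2. They hold for all $k\ge1$.

**Lemma 1.** *For positive integers $N\le N'$, $k$ and $l$:*

*i. $\Phi(N,l)\le\lceil l/k\rceil\,\Phi(N,k)$;*

*ii. $\Phi(N',k)\le\Phi(N,k)$;*

*iii. $N'\Phi(N',k)\ge N\Phi(N,k)/\sqrt2$;*

*iv. $\min(1,\sqrt k/N)\preceq\Phi(N,k)\le\min(1,k/N)$.*

**Proof.** The restriction of a triangular matching to a subgraph is triangular in that subgraph.

For i, split the $l$ matchings into groups of at most $k$, and apply the triangle inequality to the degree vectors.

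For ii, keep $N$ uniformly chosen vertices on each side of a graph with sides of size $N'$. The normalized degree of a retained vertex has its original value as its mean. Now use Jensen's inequality.

For iii, take $\lfloor N'/N\rfloor$ disjoint copies of an extremal graph and add isolated vertices. The copies cover at least half of each side. The copies of one triangular matching together form a triangular matching.

For iv, degrees are at most $\min(N,k)$. Conversely, let $r=\min(N,\lfloor\sqrt k\rfloor)$. The complete bipartite graph with sides of size $r$ is a union of $r^2\le k$ single edges. Thus $\Phi(r,k)=1$, and iii applies. $\blacksquare$

The next lemma extracts a graph from an arbitrary distribution. It bounds the chance that one vector lies below another while nearly touching it in some coordinate.

**Lemma 2.** *Let $Y$ and $U$ be random vectors in $\mathbb R^k$, each of whose coordinates has a density bounded by one. For $w\in[0,\infty)^k$, put*
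$$h(u)=P\left(Y\le u,\ \text{and}\ u_j-Y_j\le w_j\ \text{for some }j\right).$$
*Then, for every $N\ge1$,*
$$\left(Eh(U)^2\right)^{1/2}\preceq\Phi(N,k)\left(1+\frac{N^2}k\sum_jw_j^2\right).$$

**Proof.** Take copies $Y_a$, $a\in A$, and $U_b$, $b\in B$, all independent, with $|A|=|B|=N$. Call $ab$ a candidate if $Y_a\le U_b$ and $U_{bj}-Y_{aj}\le w_j$ for some $j$. Its label is the least such $j$, and its interval is $[Y_{aj},U_{bj}]$. Give each candidate with label $j$ an independent colour, uniform among
$$L_j=\lceil2(1+3Nw_j)^2\rceil$$
choices. Delete simultaneously all candidates whose interval meets that of another candidate with the same label and colour. Let $G$ consist of the surviving candidates.

Surviving edges with a common label $j$ and a common colour have disjoint intervals. They form a matching, since a shared vertex would give a shared endpoint. List them from left to right. If $t>s$, then $Y_{a_tj}>U_{b_sj}$, so $a_tb_s$ is not an edge. Hence $G$ is a union of at most
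$$l=\sum_jL_j\le5k+36N^2\sum_jw_j^2$$
triangular matchings.

Condition on $(Y_a,U_b)$, and suppose that $ab$ is a candidate with label $j$. Any candidate $a'b'$ with that label whose interval meets the interval of $ab$ has both $Y_{a'j}$ and $U_{b'j}$ in a fixed interval of length $3w_j$. The numbers of indices $a'$ and $b'$ whose coordinates fall in that interval are conditionally independent. Each has mean at most $1+3Nw_j$. Therefore $ab$ is deleted with conditional probability at most $(1+3Nw_j)^2/L_j\le1/2$.

It follows that $E(\deg b\mid U_b)\ge Nh(U_b)/2$. By Jensen's inequality,
$$\tfrac14Eh(U)^2\le E\,\frac1N\sum_b\left(\frac{\deg b}N\right)^2\le\Phi(N,l)^2.$$
Lemma 1.i completes the proof. $\blacksquare$

We now pass to random perturbations. Bounding all $k$ coordinate errors by their maximum would lose a factor depending on $k$. We avoid this by choosing the widths in Lemma 2 at random. Write
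$$\gamma(y,u)=\max_j(y_j-u_j).$$

**Lemma 3.** *Let $C$ be a copula and $\nu\ge1$. Suppose that the random vectors $V(u)\in[0,1]^k$ depend measurably on $u$ and satisfy*
$$P(|V_j(u)-u_j|\ge g)\le16e^{-\nu g^2/4}\quad\text{for all }u,\ j\text{ and }g\ge0. \tag{7}$$
*Their coordinates may be dependent. Then*
$$\left(\int E|C(V(u))-C(u)|^2\,dC(u)\right)^{1/2}\preceq\Psi(\nu,k). \tag{8}$$
*Moreover, the function $H^+(u)=\int_{y\not\le u}e^{-\nu\gamma(y,u)^2/8}\,dC(y)$ satisfies*
$$\|H^+\|_C\preceq\Psi(\nu,k). \tag{9}$$

**Proof.** Let $p(y,u)$ be the probability that $I\{y\le V(u)\}\ne I\{y\le u\}$. By Minkowski's inequality,
$$\left(E|C(V(u))-C(u)|^2\right)^{1/2}\le\int p(y,u)^{1/2}\,dC(y). \tag{10}$$

If $y\not\le u$, the indicators can differ only when a coordinate attaining $\gamma(y,u)$ moves by at least that amount. Then $p^{1/2}\le4e^{-\nu\gamma^2/8}$. If $y\le u$, some coordinate $j$ must move by at least $u_j-y_j$, and we use a union bound. Thus (10) is at most $4H^+(u)+4H^-(u)$, where
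$$H^-(u)=\int_{y\le u}\min\Big(1,\sum_je^{-\nu(u_j-y_j)^2/8}\Big)\,dC(y).$$

Let $N=\lceil\sqrt\nu\,\rceil$. Take independent $W_0,\dots,W_k$ with $P(W_j\ge g)=e^{-\nu g^2/8}$ for $g\ge0$. Then $N^2EW_j^2=8N^2/\nu\le32$.

A union of independent events whose probabilities sum to $s$ has probability at least $1-e^{-s}\ge\frac12\min(1,s)$. Hence $H^-(u)\le2Eh_W(u)$, where $h_W$ is the function in Lemma 2 for $Y\sim C$ and widths $W_1,\dots,W_k$. Minkowski's inequality and Lemma 2, with $U\sim C$, give $\|H^-\|_C\preceq\Phi(N,k)$.

Next, with $Y\sim C$ independent of $W_0$,
$$H^+(u)=P\big(0<\gamma(Y,u)\le W_0\big).$$
On this event, $Y-W_0\le u$, and some coordinate of $Y-W_0$ is within $W_0$ of that of $u$. Condition on $W_0$, and apply Lemma 2 to $Y-W_0$ with all widths equal to $W_0$. Minkowski's inequality gives (9), and (8) follows. $\blacksquare$

**Proof of Theorem 2.** *Part i.* At every point, $C_n$ is unbiased with variance at most $1/(4n)$. This gives the upper bound.

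For the lower bound, give $(V_1,V_2)$ the density $1+\theta(1-2v_1)(1-2v_2)$. Let $C_\theta$ be the law of $(V_1,V_2,\dots,V_2)$. On its support,
$$C_\theta(v_1,v_2,\dots,v_2)=v_1v_2\left[1+\theta(1-v_1)(1-v_2)\right].$$
For $\theta=1/(2\sqrt n)$, the laws $C_\theta$ and $C_0$ are close. Both dominate the measure $C_0/2$, and their distribution functions are at distance $\asymp\theta$ in $L_2(C_0/2)$. Le Cam's lemma applies.

*Part ii, upper bound.* By Hoeffding's inequality,
$$P(T_j(t)\ge t+g)\le e^{-2ng^2},\qquad P(T_j(t)\le t-g)\le e^{-2n(g-1/n)_+^2}.$$
Since $(g-1/n)_+^2\ge g^2/2-1/n^2$, we obtain
$$P(|T_j(t)-t|\ge g)\le9e^{-ng^2}.$$
Thus $V(u)=T(u)$ satisfies (7) with $\nu=n$.

Let $Z$ be the binomial vector in the definition of $B_m$, independent of the sample. If $m\ge n$, then
$$P(|T_j(Z_j)-u_j|\ge g)\le9e^{-ng^2/4}+2e^{-mg^2/2}\le11e^{-ng^2/4}.$$
Thus $V(u)=T(Z)$ also satisfies (7) with $\nu=n$.

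In either case,
$$|C_n(V(u))-C(u)|\le\|C_n-C\|_\infty+|C(V(u))-C(u)|.$$
Use (2), (5) and (8), and Jensen's inequality when averaging over $Z$. The risks of $\hat C_n$ and $B_m\hat C_n$ are then
$$\preceq\min(1,\sqrt{k/n})+\Psi(n,k)\preceq\Psi(n,k),$$
where the last step is Lemma 1.iv.

*Part ii, lower bound.* Let $N=\lceil\sqrt n\,\rceil$. Build $\Gamma$ as in Section 5 from a graph attaining $\Phi(N,k)$. Let $Q_-$ and $Q_+$ be uniform on $[-1,0]^k$ and $[1,2]^k$, and define
$$P_\theta=\tfrac13\left[(1+\theta)Q_-+\Gamma+(1-\theta)Q_+\right].$$
Each marginal distribution function is continuous and equals $(1+\theta+x)/3$ on $[0,1]$. The copula $C_\theta$ of $P_\theta$ therefore satisfies
$$C_\theta\left(\frac{1+\theta+x}3\right)=\frac{1+\theta+\Gamma(x)}3,\qquad x\in[0,1]^k. \tag{11}$$
Take $\theta=\lambda/2=1/(8N)$. The chi-square divergence of $P_\theta$ from $P_0$ is $2\theta^2/3$, so they are close.

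For $b\in B$ and $0\le\xi\le1/2$, put
$$u(b,\xi)=\frac{1+\theta+x(b,\xi)}3=\frac{1+x(b,\xi+\frac12)}3.$$
Let $\rho$ be the sum over $b$ of the images of $(\lambda/2)\,d\xi$ under these maps. It has total mass $1/16$, divided equally among the vertices $b$. The two expressions for $u(b,\xi)$ show that both measures $C_\theta$ and $C_0$ dominate $\rho/3$. Hence both losses dominate the loss in $L_2(\rho/3)$.

By (4) and (11),
$$C_0(u(b,\xi))-C_\theta(u(b,\xi))\ge\frac\lambda{12}(\deg b-2).$$
It follows that
$$\|C_0-C_\theta\|_{L_2(\rho)}\ge\frac1{192}\left(\Phi(N,k)-\frac2N\right).$$
Le Cam's lemma gives $\Phi(N,k)\preceq\mathcal R_2^u+1/N$. By part i, $1/N\preceq\mathcal R_2^g\le\mathcal R_2^u$. This proves the lower bound.

*Part iii.* The upper bound follows from (8) with $V(u)=Z$ and $\nu=m$.

For the lower bound, let $r\ge2$ be an absolute integer, chosen below. If $k<r$, take $C(u)=\min_ju_j$. At $u=(t,\dots,t)$ with $t\in[1/4,3/4]$, (6) gives
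$$C(u)-B_mC(u)\ge\tfrac12E|Z_1-Z_2|\ge\tfrac12E|Z_1-t|\succeq m^{-1/2}.$$
This suffices, because $\Psi(m,k)\le r/\sqrt m$.

Now let $k\ge r$, $l=\lfloor k/r\rfloor$ and $N=\lceil\sqrt m\,\rceil$. Build the $l$ dimensional copula $\Gamma$ from a graph attaining $\Phi(N,l)$. Let $C$ be the law of a $k$-vector obtained by repeating each coordinate of a $\Gamma$ distributed vector at least $r$ times.

At the point obtained by repeating the coordinates of $u$, the copula $C$ equals $\Gamma(u)$ and $B_mC$ equals $E\Gamma(V)$. Here $V_j$ is the minimum of at least $r$ independent binomial proportions with parameters $m$ and $u_j$. Therefore
$$\|C-B_mC\|_C=\|D^--D^+\|_\Gamma,$$
where
$$D^-(u)=\int_{y\le u}P(y\not\le V)\,d\Gamma(y),\qquad D^+(u)=\int_{y\not\le u}P(y\le V)\,d\Gamma(y).$$

Let $\rho'\le\Gamma$ put mass $(\lambda/2)\,d\xi$ on each half segment $x(b,\xi)$, for $b\in B$ and $1/2\le\xi\le1$. Fix such a point $u=x(b,\xi)$.

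If $ab$ is an edge and $\xi-c_0/2\le\xi'\le\xi$, then $y=x(a,\xi')\le u$ by (3). In a coordinate where $a$ and $b$ share a slot, $u_j-y_j<c_0/\sqrt m$. By (6), $P(y\not\le V)\ge c_0$. Hence $D^-(u)\ge c_0^2\lambda\deg b/4$, and
$$\|D^-\|_{L_2(\rho')}\ge c_0^2\,\Phi(N,l)/64.$$

If $y\not\le u$, consider a coordinate attaining $\gamma(y,u)$. Apply Hoeffding's inequality to one of its binomial proportions, and (6) to $r-1$ others. This gives
$$P(y\le V)\le(1-c_0)^{r-1}e^{-2m\gamma(y,u)^2}.$$
By (9),
$$\|D^+\|_{L_2(\rho')}\preceq(1-c_0)^{r-1}\Phi(N,l),$$
with a constant that does not depend on $r$. Choose $r$ so that this norm is at most $c_0^2\,\Phi(N,l)/128$. Then $\|C-B_mC\|_C\succeq\Phi(N,l)$. Finally, $\Phi(N,l)\ge\Phi(N,k)/(2r)$ by Lemma 1.i. $\blacksquare$

**Proof of Theorem 3.** *Part i.* This follows from parts ii and iv of Lemma 1.

*Part ii(a).* We give a version of the construction of Alon et al. (2013). Let $q\ge2$ and $d\ge2q^4$ be integers, and let $A$ and $B$ be copies of $\{1,\dots,q\}^d$. Write $|\cdot|$ for the Euclidean norm and $\bar D$ for the average of $|a-b|^2$ over all pairs. Join $a$ to $b$ when
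$$\left||a-b|^2-\bar D\right|\le d/2.$$
The variance of $|a-b|^2$ is at most $dq^4/4$. By Chebyshev's inequality, at least half of all pairs are edges.

The number of integer vectors with squared norm at most $d$ is at most
$$e^d\Big(\sum_{z\in\mathbb Z}e^{-z^2}\Big)^d\le5^d.$$
We can therefore colour $A$ greedily with $5^d$ colours so that distinct points of the same colour have squared distance greater than $d$. Group the edges $ab$ according to $a+b$ and the colour of $a$. There are at most $(10q)^d$ groups.

Two distinct edges $ab$ and $a'b'$ in one group have $a\ne a'$ and $b\ne b'$. Since $a+b=a'+b'$, the parallelogram law gives
$$|a-b'|^2=\tfrac12\left(|a-b|^2+|a'-b'|^2\right)-|a-a'|^2<\bar D-d/2.$$
So $ab'$ is not an edge, and neither is $a'b$. Each group is an induced matching. Consequently $\Phi(q^d,k)\ge1/2$ whenever $k\ge(10q)^d$.

For large $k$, take $q=\lfloor(\log k)^{1/5}\rfloor$ and $d=\lfloor\log k/\log(10q)\rfloor$. Then $d\ge2q^4$. Since $5\log10<12$,
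$$q^d\ge\frac k{10^{d+1}q}\ge k^{1-12/\log\log k}.$$
For large $k$, this is at least $\lceil\sqrt n\,\rceil$ whenever $n\le k^{2-\varepsilon_k}$. Apply Lemma 1.ii.

*Part ii(b).* We use lattice points on a sphere, as in Behrend (1946). Let $d=\lceil\sqrt{\log k}\,\rceil\ge3$ and $q=\lceil(dk)^{1/(d-2)}\rceil$. Squared norms on $\{1,\dots,q\}^d$ take at most $dq^2$ values. Since $q^{d-2}/d\ge k$, there is a set $S$ of $k$ points in this cube with a common norm.

Let $A$ and $B$ be copies of $\{1,\dots,2dq\}^d$, of size $N_0=(2dq)^d$. Join $a$ to $b$ when $b-a\in S$. For $s\in S$, the edges with $b-a=s$ form a matching of size at least
$$N_0\left(1-\frac1{2d}\right)^d\ge\frac{N_0}2.$$
Suppose that $a'\ne a$ is adjacent to $a+s$. Then $a+s-a'=s'$ for some $s'\in S$ different from $s$, and
$$\langle s,a'\rangle-\langle s,a\rangle=|s|^2-\langle s,s'\rangle>0.$$
Listing the matching in nonincreasing order of $\langle s,a\rangle$ thus shows that it is triangular.

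The $k$ matchings are edge disjoint, so the average degree in $B$ is at least $k/2$. By Lemma 1.iii,
$$\Phi(N,k)\ge\frac k{2\sqrt2\,N}\quad\text{for all }N\ge N_0.$$
Moreover,
$$\log N_0\le d\log(4d)+\frac d{d-2}\log(dk)=\log k+O\big(\sqrt{\log k}\,\log\log k\big).$$
For large $k$, the condition $n\ge k^{2+\varepsilon_k}$ implies $\sqrt n\ge N_0$. The claim follows from $\lceil\sqrt n\,\rceil\le2\sqrt n$.

*Part iii.* We adapt the argument of Ruzsa and Szemerédi (1978) to triangular matchings. Fix $\delta\in(0,1)$. A pair of vertex sets $(A',B')$ is $\delta$-regular if, for all subsets containing at least a proportion $\delta$ of $A'$ and of $B'$, the edge density differs from that of $(A',B')$ by at most $\delta$.

Szemerédi's regularity lemma (e.g. Zhao, 2023, ch. 2) provides a number $J$, depending only on $\delta$, with the following property. The sides of any bipartite graph with $|A|=|B|=N$ can each be partitioned into at most $J$ parts so that the irregular pairs satisfy $\sum|A'||B'|\le\delta N^2$.

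Apply this to a graph attaining $\Phi(N,k)$. At most $2\delta N^2$ edges lie in pairs that are irregular or have density at most $\delta$. Call the other edges good.

Consider one of the triangular matchings, and a good edge $a_tb_t$ in it, with $a_t\in A'$ and $b_t\in B'$. There are no edges between
$$\{a_s\in A':s>t\}\quad\text{and}\quad\{b_s\in B':s<t\}.$$
By regularity, either the first set has fewer than $\delta|A'|$ elements or the second has fewer than $\delta|B'|$. The first alternative holds for at most $\delta|A'|+1$ vertices $a_t$ in each part $A'$. The second holds for at most $\delta|B'|+1$ vertices $b_t$ in each part $B'$. The matching therefore has at most $2\delta N+2J$ good edges.

Since $\deg b\le N$, we obtain
$$\Phi(N,k)^2\le\frac1{N^2}\sum_b\deg b\le2\delta+\frac kN\left(2\delta+\frac{2J}N\right).$$
For $k\le LN$, let $N\to\infty$ and then $\delta\to0$. $\blacksquare$

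## 7 Final Remarks

We have measured what knowledge of the marginals is worth when a copula is estimated without restrictions. In the uniform norm it lowers the required sample size from quadratic to linear in the dimension. In the $L_2$ norm under the true copula it removes the dimension altogether. Without this knowledge, no estimator improves on the worst case risk of the empirical copula by more than an absolute factor in either norm.

These are worst case statements. The copulas of Section 5 have structure at scale $n^{-1/2}$, and regular families may be much easier to estimate. The results show that some restriction of this kind is necessary for a uniform guarantee with sample size $k^{2-\epsilon}$, for any fixed $\epsilon>0$.

One quantitative question remains open, namely the size of $\Psi$ inside the window. The regularity lemma gives only a very slow decay in Theorem 3.iii. Since induced matchings are triangular, any upper bound for the minimax risk when $n$ is proportional to $k^2$ gives, through Theorem 2, an upper bound in the Ruzsa-Szemerédi problem.
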